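\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\E{{\rm E}}
\def\Cov{\mbox{Cov}}
\def\T{{\rm T}}
\begin{document}

\begin{center}
{\Large \bf A short proof of the asymptotic properties of smoothed
Gehan-type estimation with clustered and censored data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf ABSTRACT}
\medskip

Clustered survival data are often analyzed by solving a smoothed
Gehan-type equation. For a weighted version, Fu, Yang, Zhou and Wang
(2020) stated that smoothing is uniformly negligible, and that the
root is strongly consistent and asymptotically normal. We give a
short, self-contained proof from one moment bound and the
monotonicity of the estimating function. Asymptotic normality is
obtained under their conditions, with covariates of size
$o(N^{1/4})$ for $N$ clusters, and its proof uses only variances and
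Lindeberg's theorem. The same bound yields strong consistency and an
almost sure uniform bound on the smoothing error. That error is
negligible for identically distributed clusters, and for the robust
weights of Fu et al.\ with a bounded scatter estimate. An example
shows that it need not be negligible for an arbitrary fixed design,
and that the order of our bound is attained.

\section{Introduction}

The accelerated failure time (AFT) model is commonly fitted by rank
methods, which need no parametric form for the errors. Ying (1993)
proved the asymptotic linearity of rank estimating functions for
censored data, and Lee et al.\ (1993) and Jin et al.\ (2006) treated
clustered observations. The Gehan function is monotone (Fygenson and
Ritov 1994), but it has jumps. Brown and Wang (2005, 2007) removed the
jumps by averaging over a small normal perturbation of the parameter,
a device known as induced smoothing. Heller (2007) studied a related
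smoothed and weighted function.

The closest earlier proof is that of Johnson and Strawderman (2009).
They established consistency and asymptotic normality under induced
smoothing for clustered data with bounded covariates, combining
convexity, an analysis of the derivative of the smoothed function, and
the existing theory of the nonsmooth function. Recent work continues
to rely on their result (Seon et al.\ 2026). Okuno et al.\ (2026)
treated a scalar coefficient in a partially linear model, and
controlled the smoothing bias by a Lipschitz condition on the
subdensity of residual differences.

Fu et al.\ (2020) introduced weights for within-cluster correlation
and outlying covariates, and allowed the covariates to grow. They
stated three theorems. The proof of their Theorem 1, on uniform
equivalence, bounds the mean of the smoothing error at a fixed
parameter value, which controls neither its fluctuation nor its
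supremum. Their Theorem 2, on consistency, rests on a uniform strong
law adapted from Johnson and Strawderman. For their main conclusion,
the asymptotic normality in Theorem 3, they refer to the argument of
the same paper.

In this paper, we derive all three results from a moment bound for an
increment of the nonsmooth function. Smoothing is an average of
increments, so the bound passes to the smoothed function at once.
Monotonicity then reduces each uniform statement to finitely many
points. We need no counting processes, empirical process theory or
previous asymptotic result on rank estimators, and we never
differentiate the smoothed function.

The tools are classical. The projection is that of Hoeffding (1948).
The passage from pointwise to uniform approximation follows Ritov
(1987), Niemiro (1992) and Hjort and Pollard (1993), and our Lemma 3
is a variant of Niemiro's grid lemma for subgradients. Bose (1998) and
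Brunel (2025) used such arguments for $U$-statistics with a fixed
kernel. The step specific to this problem is Lemma 1(c), a square-root
inequality of the type due to Glaeser (1963), which is what permits
covariates of size $o(N^{1/4})$.

Section 2 gives the model and the theorems. Section 3 examines
particular weights and designs, and Section 4 contains concluding
remarks. The proofs are in the appendices.

\section{Weighted estimating functions}

\subsection{The AFT model}

Consider $N$ independent clusters of sizes $n_1,\ldots,n_N$. We write
$a=(i,k)$ for member $k$ of cluster $i$, and likewise $b=(j,l)$. The
failure times satisfy
$$
\log T_a=X_a^\T\beta_0+\epsilon_a,\qquad X_a\in\mathbb R^p .
$$
All probabilities are conditional on the design, that is, on the
cluster sizes and covariates. The censoring times $C_a$ are
independent of the failure times, and the dependence within a cluster
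is otherwise arbitrary. Put
$$
\Delta_a=I(T_a\le C_a),\qquad
e_a(\beta)=\log(T_a\wedge C_a)-X_a^\T\beta,\qquad d_{ab}=X_a-X_b .
$$
We use $|\cdot|$ for the Euclidean and operator norms, and
$\|Y\|_q=(\E|Y|^q)^{1/q}$.

\subsection{Weighted estimating functions for AFT models}

The weighted Gehan function is\footnote{The inequality is reversed in
the first display of $S_{\omega h}$ in Fu et al.\ (2020). We follow
their objective function, smoothed function and appendices.}
$$
S(\beta)=N^{-2}\sum_{a,b}w_{ab}\,d_{ab}\,\Delta_a
I\{e_a(\beta)\le e_b(\beta)\}.
$$
Fu et al.\ take $w_{ab}=\omega_i\omega_jh_ah_b$, where $\omega_i$
depends on the cluster size and $h_a\le1$ downweights outlying
covariates. We allow any uniformly bounded weights $w_{ab}=w_{ba}\ge0$
determined by the design, possibly changing with $N$. An estimated
$\omega_i$ is covered in Section 3. Define
$$
K=1+\max_a|X_a|,\qquad m_r=N^{-2}\sum_{a,b}w_{ab}|d_{ab}|^r,\qquad
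\lambda_N=N^{-1/2}m_3 .
$$

Let $U(\beta)$ be the part of $S(\beta)$ in which $a$ and $b$ lie in
different clusters. For bounded cluster sizes, the omitted part is
$O(K/N)$ uniformly in $\beta$. Write $\mu_N(\beta)=\E U(\beta)$ and
$D_N=\mu_N'(\beta_0)$. The asymptotic covariance matrix is
\begin{equation}\label{sigma}
\Sigma=D^{-1}VD^{-1},\qquad D=\lim_{N\to\infty}D_N,\qquad
V=\lim_{N\to\infty}\Cov\{\sqrt N S(\beta_0)\}.
\end{equation}
A statement involving $D$ or $V$ presupposes that the limit exists.

\subsection{Smoothed weighted estimating function}

Let $\Gamma$ be a nonrandom symmetric positive definite matrix with
$|\Gamma|=O(1)$. Let $\zeta=N^{-1/2}\Gamma Z$, where $Z\sim N(0,I_p)$
is independent of the data. The smoothed function is
$$
\tilde S(\beta)=\E_Z S(\beta+\zeta)
=N^{-2}\sum_{a,b}w_{ab}\,d_{ab}\,\Delta_a\,
\Phi\left[\frac{\sqrt N\{e_b(\beta)-e_a(\beta)\}}{|\Gamma d_{ab}|}\right],
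$$
where terms with $d_{ab}=0$ are zero. Each term is $d_{ab}$ times a
continuous nondecreasing function of $d_{ab}^\T\beta$, so $\tilde S$
is the gradient of a convex function. Let $\tilde\beta$ be any
measurable choice of a root of $\tilde S$, defined arbitrarily if
there is none.

The conditions of Fu et al.\ are as follows, with C5 written on the
residual scale used in their Appendix A.

\medskip\noindent
C1. The parameter set $\mathbb B\subset\mathbb R^p$ is compact.\\
C2. The cluster sizes are bounded and $K^2=o(\sqrt N)$.\\
C3. The errors have bounded second moments.\\
C4. The errors share a marginal density $f$, both $f$ and $f'$ are
bounded, and $\int f'^2/f<\infty$.\\
C5. The variables $c_a=\log C_a-X_a^\T\beta_0$ have uniformly bounded
densities $g_a$.\\
C6. The matrix $D$ is nonsingular.

\medskip\noindent
They also require the derivative of $\tilde S$ to be nonsingular. We
use neither that requirement nor C3.

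\medskip
{\bf Theorem 1.} {\it Under C1--C5, there is a constant $M$ such that,
almost surely,
$$
\sup_{\beta\in\mathbb B}\sqrt N\,|\tilde S(\beta)-S(\beta)|\le M\lambda_N+o(1).
$$
The supremum therefore tends to zero almost surely if $\lambda_N\to0$,
and in particular if $m_2=O(1)$.}

\medskip
{\bf Theorem 2.} {\it Under C1--C6, suppose that either {\rm(i)}
$\mu_N$ converges pointwise near $\beta_0$ to a function $\mu$ with
$\mu'(\beta_0)=D$, or {\rm(ii)} $m_2=O(1)$. Then, almost surely,
$\tilde S$ has a root for all large $N$, and $\tilde\beta\to\beta_0$.}

\medskip
{\bf Theorem 3.} {\it Under C1--C6, $\tilde S$ has a root with
probability tending to one, and
$$
\sqrt N(\tilde\beta-\beta_0)=-D^{-1}\sqrt N S(\beta_0)+o_p(1)
\ \xrightarrow{d}\ N(0,\Sigma),
$$
with $\Sigma$ as in (\ref{sigma}).}

\medskip
Theorem 3 places no further restriction on the design. Case (i) of
Theorem 2 makes explicit the setting of Appendix B of Fu et al., where
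the objective function has a limit and C6 is applied to the Hessian of
that limit. Case (ii) dispenses with the limit. Fu et al.\ state
Theorem 1 without $\lambda_N$. Up to a constant, however, $\lambda_N$
is the leading term of their own bias bound, which they treat as
$o(1)$. Examples 1 and 2 below justify this in the settings of
interest, and Example 3 shows that it can fail under C1--C5 alone.
The three theorems are proved in Appendices A, B and C.

\section{Examples}

{\it Example 1 (robust weights).} Fu et al.\ use
$h_a=\min[1,c/\{(X_a-\bar x)^\T\Psi^{-1}(X_a-\bar x)\}]$, where $c$ is
a constant and $\bar x$ and $\Psi$ are robust estimates of location
and scatter. Then $h_a|X_a-\bar x|^2\le c|\Psi|$, so
$h_ah_b|d_{ab}|^2\le4c|\Psi|$. If $\Psi$ stays bounded, then
$m_2=O(1)$, and all three conclusions of Fu et al.\ hold.

\medskip\noindent
{\it Example 2 (identically distributed clusters).} Suppose that the
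clusters, including their designs, are independent and identically
distributed, and that C2 holds almost surely. Put
$Y_i=\max_k|X_{ik}|$. Then $Y_i^4>i$ only finitely often, so
$\E Y_1^4<\infty$ by the second Borel--Cantelli lemma. The strong law
gives $m_2=O(N^{-1}\sum_iY_i^2)=O(1)$ almost surely, for any bounded
weights. All three conclusions again hold. When $D$ and $V$ are
nonrandom, they also hold unconditionally, by integration over the
design.

\medskip\noindent
{\it Example 3 (a diverging design).} Take $p=n_i=w_{ab}=\Gamma=1$,
$\beta_0=0$, $\mathbb B=[-1,1]$ and $X_i=i^{1/5}$. Let all $\log T_i$
and $\log C_i$ be independent standard normal variables. Conditions
C1--C5 hold, and $\lambda_N$ has order $N^{1/10}$. There are points
$\beta_N\to0$ at which $N^{-1/10}\sqrt N(\tilde S-S)(\beta_N)$ has a
nonzero limit in probability. Hence the term $\lambda_N$ cannot be
removed from Theorem 1.

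\medskip\noindent
{\it Example 4 (estimated correlation).} Let
$\omega_i=\{1+(n_i-1)\hat\rho\}^{-1}$, where $\hat\rho$ converges
almost surely to a constant $\rho$ with $1+(n_i-1)\rho>0$ for all $i$.
Compute $m_2$, $D$ and $V$ with $\rho$ in place of $\hat\rho$. If
$m_2=O(1)$, all three conclusions persist. Convergence of $\hat\rho$
in probability suffices for Theorem 3 and for uniform equivalence in
probability.

\medskip
Examples 3 and 4 are verified in Appendix D.

\section{Discussion}

The proof is short because the smoothing integral is never evaluated.
We use only that $Z$ has a density, mean zero and a finite third
moment, so other perturbations work equally well. Theorem 3 does not
depend on Theorems 1 and 2, and higher moments of the estimating
function enter only in the two almost sure statements. As in the
theorems of Fu et al., $\Gamma$ is nonrandom. We have not studied
their iterative choice of $\Gamma$ or their estimator of $\Sigma$.

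\section*{Appendix A: Proof of Theorem 1}

In all the appendices, we shift the parameter so that $\beta_0=0$. The
constant $M$ may change from line to line and may depend on the moment
order $q$, but not on $N$, the subjects or the arguments of the
functions. Note that $m_r\le MK^r$ and $m_{r+1}\le2Km_r$. Put
$\tilde\mu_N(\beta)=\E_Z\mu_N(\beta+\zeta)$,
$e_a=\epsilon_a\wedge c_a$ and $J_{ab}(s)=\Delta_aI(e_a\le e_b+s)$.
Then
$$
S(\beta)=N^{-2}\sum_{a,b}w_{ab}d_{ab}J_{ab}(d_{ab}^\T\beta),\qquad
\mu_N(\beta)=N^{-2}{\sum_{a,b}}'w_{ab}d_{ab}\pi_{ab}(d_{ab}^\T\beta),
$$
where $\pi_{ab}(s)=\E J_{ab}(s)$ and $\sum'$ runs over pairs from
different clusters. Call a map $F$ \emph{monotone} if
$\{F(x)-F(y)\}^\T(x-y)\ge0$ for all $x,y$. Since each $J_{ab}$ is
nondecreasing, $S$ and $\tilde S$ are monotone.

We begin with three lemmas, which serve all three theorems.

\medskip
{\it Lemma 1.} Let $a$ and $b$ lie in different clusters.
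\begin{itemize}
\item[(a)] $\pi_{ab}(0)=\pi_{ba}(0)$, and hence $\mu_N(0)=0$.
\item[(b)] Both $\pi_{ab}(s)$ and the conditional mean of $J_{ab}(s)$
given any one cluster are $M$-Lipschitz in $s$.
\item[(c)] $|\pi_{ab}''|\le M(\pi_{ab}')^{1/2}$. Hence
$|\pi_{ab}''|\le M$, and $(\pi_{ab}')^{1/2}$ is $M$-Lipschitz.
\end{itemize}

{\it Proof.} Let $\bar F$ and $\bar G_a$ be the survival functions of
$\epsilon_a$ and $c_a$. The residual $e_b$ has density
$k_b=f\bar G_b+g_b\bar F\le M$. On the event $\Delta_a=1$, the
residual $e_a$ has subdensity $f_a=f\bar G_a\le M$. Thus
$\pi_{ab}(0)=\int f\bar F\bar G_a\bar G_b$ is symmetric in $a$ and
$b$, while $w_{ab}d_{ab}$ is antisymmetric. This proves (a). The
conditional means of $J_{ab}(s)$ given the cluster of $a$ and given
that of $b$ are
$$
\Delta_a\int_{e_a-s}^\infty k_b\qquad\mbox{and}\qquad\int_{-\infty}^{e_b+s}f_a ,
$$
which proves (b).

Since $f_a$ is Lipschitz and $e_b$ has a density, dominated
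convergence gives $\pi_{ab}'(s)=\E f_a(e_b+s)$ and
$\pi_{ab}''(s)=\E f_a'(e_b+s)$. For every $\tau>0$, almost everywhere
and with $0/0=0$,
$$
|f_a'|\le|f'|\bar G_a+fg_a
\le\left(\tau\frac{f'^2}{f}+\frac{f_a}{\tau}\right)
+M\left\{\frac{f_a}{\tau}+g_aI(\bar G_a\le\tau)\right\}.
$$
Here we used the arithmetic--geometric mean inequality, and the bound
$f\le f_a/\tau$ where $\bar G_a>\tau$. Now
$\int g_aI(\bar G_a\le\tau)\le\tau$, because $\bar G_a(c_a)$ is
uniform on $(0,1)$. Together with C4 and $k_b\le M$, this yields
$|\pi_{ab}''|\le M(\tau+\pi_{ab}'/\tau)$. The infimum over $\tau$
gives the first claim of (c), and (b) then gives the second. For the
third, the derivative of $(\pi_{ab}'+\eta)^{1/2}$ is bounded by $M$,
and we let $\eta\downarrow0$. $\Box$

\medskip
Let $O_i$ be the data of cluster $i$. Hoeffding's projection of $U$ is
$$
W(\beta)=\sum_{i=1}^NW_i(\beta),\qquad
W_i(\beta)=\E\{U(\beta)\mid O_i\}-\mu_N(\beta).
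$$
The $W_i$ are independent and centered. Only the pairs meeting cluster
$i$ contribute to $W_i$. There are at most $MN$ of them, so
$|W_i|\le MK/N$.

\medskip
{\it Lemma 2.} For $q\ge2$ and all $\beta,u\in\mathbb R^p$, we have
$\|W(\beta)\|_q\le M(m_2/N)^{1/2}$ and
\begin{equation}\label{key}
\|\tilde S(\beta+u)-\tilde\mu_N(\beta+u)-W(\beta)\|_q
\le M\left\{\frac KN+\left(|u|+\frac1{\sqrt N}\right)\sqrt{\frac{m_4}N}\right\}.
\end{equation}
This includes the case $\Gamma=0$, in which $\tilde S=S$ and
$\tilde\mu_N=\mu_N$.

\medskip
{\it Proof.} Martingale differences $Y_j$ in $\mathbb R^p$ satisfy
\begin{equation}\label{burk}
\Big\|\sum_jY_j\Big\|_q^2\le M\sum_j\|Y_j\|_q^2 ,
\end{equation}
with $M$ depending only on $p$ and $q$. For $q=2$ this is
orthogonality. For $q>2$ it follows from the inequality
$\|\sum Y_j\|_q\le M\|(\sum|Y_j|^2)^{1/2}\|_q$ of Burkholder (1973)
and Minkowski's inequality.

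Let $\sum_{(i)}$ run over the pairs meeting cluster $i$. The
Cauchy--Schwarz inequality and Lemma 1(b) give
$$
|W_i(\beta)|^2\le\frac M{N^3}\sum_{(i)}w_{ab}|d_{ab}|^2,\qquad
|W_i(\beta+u)-W_i(\beta)|^2\le\frac{M|u|^2}{N^3}\sum_{(i)}w_{ab}|d_{ab}|^4 .
$$
By (\ref{burk}), the first assertion follows, and also
\begin{equation}\label{incr}
\|W(\beta+u)-W(\beta)\|_q\le M|u|(m_4/N)^{1/2}.
\end{equation}

Next write $U(\beta)=N^{-2}\sum_{i<j}H_{ij}$, where $H_{ij}$ is a
function of $(O_i,O_j)$ and $|H_{ij}|\le MK$. Then
$U-\mu_N-W=N^{-2}\sum_jY_j$, with
$$
Y_j=\sum_{i<j}\{H_{ij}-\E(H_{ij}\mid O_i)-\E(H_{ij}\mid O_j)+\E H_{ij}\}.
$$
Given $O_j$, the terms of $Y_j$ are independent and centered, so
$\|Y_j\|_q^2\le MNK^2$ by (\ref{burk}). Moreover
$\E(Y_j\mid O_1,\ldots,O_{j-1})=0$, so (\ref{burk}) applies to
$\sum_jY_j$. Since $|S-U|\le MK/N$, we obtain, for every $\beta$,
\begin{equation}\label{proj}
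\|S(\beta)-\mu_N(\beta)-W(\beta)\|_q\le MK/N .
\end{equation}
Combine (\ref{proj}) at $\beta+u$ with (\ref{incr}). Replacing $u$ by
$u+\zeta$ and averaging over $Z$ gives (\ref{key}), by Minkowski's
integral inequality. $\Box$

\medskip
{\it Lemma 3.} Let $F,G:\mathbb R^p\to\mathbb R^p$, with $F$ monotone
and $G$ Lipschitz with constant $L$. For a bounded set $A$ and
$\eta>0$, let $A_\eta$ consist of the points of
$p^{-1/2}\eta\,\mathbb Z^p$ within distance $2\eta$ of $A$. Then
$$
\sup_A|F-G|\le3\max_{A_\eta}|F-G|+5L\eta .
$$

{\it Proof.} Let $x\in A$ and $v=F(x)-G(x)\ne0$. Choose a lattice
point $y$ within $\eta/2$ of $x+\eta v/|v|$. Then $|y-x|\le3\eta/2$,
and monotonicity gives
$$
\tfrac12\eta|v|\le v^\T(y-x)\le\{F(y)-G(x)\}^\T(y-x)
\le\tfrac32\eta\left\{|F(y)-G(y)|+\tfrac32L\eta\right\}.\quad\Box
$$

\medskip
{\bf Proof of Theorem 1.} Because $|\pi_{ab}''|\le M$,
\begin{equation}\label{taylor}
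|\mu_N(\beta+u)-\mu_N(\beta)-\mu_N'(\beta)u|\le Mm_3|u|^2 .
\end{equation}
Taking $u=\zeta$ and averaging gives
$\sqrt N|\tilde\mu_N-\mu_N|\le M\lambda_N$ everywhere.

Let $R=\sqrt N(\tilde S-\tilde\mu_N-W)$. By C2,
$m_4/N\le2Km_3/N\le MN^{-1/4}\lambda_N$. Hence (\ref{key}) with $u=0$
gives $\|R(\beta)\|_q\le MN^{-1/8}(1+\lambda_N)$. The set
$\mathbb B_{1/N}$ has $O(N^p)$ points, so Markov's inequality with
$q=16(p+2)$ yields
$$
\Pr\Big\{\max_{\mathbb B_{1/N}}|R|>N^{-1/16}(1+\lambda_N)\Big\}\le MN^{-2}.
$$
By Lemma 1(b), $G=\mu_N+W$ is $MK^2$-Lipschitz. Lemma 3 and the
Borel--Cantelli lemma show that, almost surely for all large $N$,
$$
\sup_{\mathbb B}\sqrt N|\tilde S-G|\le M(\lambda_N+N^{-1/16}+K^2/\sqrt N).
$$
The case $\Gamma=0$ gives the same bound for $S-G$, and the triangle
inequality completes the proof. $\Box$

\section*{Appendix B: Proof of Theorem 2}

The matrix $D_N=N^{-2}\sum'w_{ab}d_{ab}d_{ab}^\T\pi_{ab}'(0)$ is
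positive semidefinite. By C6, the least eigenvalue $\kappa$ of $D$ is
therefore positive. The next lemma locates the roots.

\medskip
{\it Lemma 4.} Let $F$ be the gradient of a differentiable convex
function on $\mathbb R^p$. If $|F(t)-D(t-t_0)|<\kappa r$ on the sphere
$|t-t_0|=r$, then $F$ has a root, and all its roots lie inside the
sphere.

\medskip
{\it Proof.} On the sphere, $(t-t_0)^\T F(t)>0$. The minimum of the
convex function over the closed ball is thus attained at an interior
point, which is a root. By monotonicity along rays from $t_0$, the
inequality persists outside the ball. $\Box$

\medskip
{\bf Proof of Theorem 2.} Let $A$ be the unit sphere and
$\eta=\kappa/(10|D|)$. For $\delta>0$, apply Lemmas 3 and 4 with
$F(t)=\tilde S(\delta t)/\delta$ and $G(t)=Dt$. They show that
$\tilde S$ has a root, and that $|\tilde\beta|<\delta$, provided that
\begin{equation}\label{test}
|\tilde S(\delta t)/\delta-Dt|<\kappa/6
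\quad\mbox{for each $t$ in the fixed finite set $A_\eta$.}
\end{equation}
Let $\delta$ be a small constant in case (i), and $\delta=N^{-1/4}$ in
case (ii). In both cases Lemma 2 and C2 give
$$
\|\tilde S(\delta t)-\tilde\mu_N(\delta t)\|_8/\delta
\le M\{(1+m_2)/N\}^{1/2}/\delta=O(N^{-1/4}).
$$
The eighth powers are summable, so
$\{\tilde S(\delta t)-\tilde\mu_N(\delta t)\}/\delta\to0$ almost
surely.

In case (i), $|\tilde\mu_N-\mu_N|\le MK^2/\sqrt N\to0$ by Lemma 1(b).
Thus $\tilde\mu_N(\delta t)/\delta\to\mu(\delta t)/\delta$, which
tends to $Dt$ as $\delta\downarrow0$. For each sufficiently small
rational $\delta$, therefore, (\ref{test}) holds almost surely for all
large $N$. In case (ii), (\ref{taylor}) gives
$|\tilde\mu_N(\delta t)/\delta-D_Nt|\le Mm_3\delta\le MKN^{-1/4}\to0$,
and again (\ref{test}) holds almost surely for all large $N$. $\Box$

\section*{Appendix C: Proof of Theorem 3}

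By Lemma 1(c),
$|\pi_{ab}'(s)-\pi_{ab}'(0)|\le M\{|s|\pi_{ab}'(0)^{1/2}+s^2\}$.
Integrate from $0$ to $d_{ab}^\T u$ and sum over pairs. Since
$\mu_N(0)=0$ and ${\rm tr}\,D_N$ is bounded, the Cauchy--Schwarz
inequality gives
\begin{align*}
|\mu_N(u)-D_Nu|
&\le MN^{-2}{\sum_{a,b}}'w_{ab}
 \left\{|d_{ab}|^3\pi_{ab}'(0)^{1/2}|u|^2+|d_{ab}|^4|u|^3\right\}\\
&\le M\left\{(m_4\,{\rm tr}\,D_N)^{1/2}|u|^2+m_4|u|^3\right\}
\le M(K^2|u|^2+K^4|u|^3).
\end{align*}
Put $u=(t+\Gamma Z)/\sqrt N$ and average over $Z$. Because
$K^2/\sqrt N\to0$, we get $\sqrt N\tilde\mu_N(t/\sqrt N)\to Dt$. Now
(\ref{key}), with $q=2$, $\beta=0$ and $u=t/\sqrt N$, shows that for
each fixed $t$,
\begin{equation}\label{lin}
\sqrt N\tilde S(t/\sqrt N)=\sqrt NW(0)+Dt+o_p(1).
\end{equation}
Apply Lemma 3 with $G(t)=\sqrt NW(0)+Dt$, letting $N\to\infty$ and
then $\eta\to0$. It follows that (\ref{lin}) is uniform on bounded
sets.

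By (\ref{proj}), $\sqrt N\|S(0)-W(0)\|_2\to0$, so
$\Cov\{\sqrt NW(0)\}\to V$. The independent centered summands
$\sqrt NW_i(0)$ are bounded by $MK/\sqrt N\to0$. Lindeberg's theorem
therefore gives $\sqrt NW(0)\xrightarrow{d}N(0,V)$.

In particular, $t_N=-D^{-1}\sqrt NW(0)$ is bounded in probability. For
each $r>0$, the left side of (\ref{lin}) thus equals
$D(t-t_N)+o_p(1)$ uniformly on the sphere $|t-t_N|=r$. By Lemma 4,
with probability tending to one, a root exists and
$|\sqrt N\tilde\beta-t_N|<r$. Hence
$$
\sqrt N\tilde\beta=t_N+o_p(1)=-D^{-1}\sqrt NS(0)+o_p(1)
\ \xrightarrow{d}\ N(0,D^{-1}VD^{-1}).\quad\Box
$$

\section*{Appendix D: Details for Examples 3 and 4}

{\it Example 3.} Here all $\pi_{ab}$ equal one function $\pi$, which
has bounded derivatives of every order and satisfies $\pi'(0)>0$. Put
$k=N^{1/5}$ and $x_{ij}=(i/N)^{1/5}-(j/N)^{1/5}$. Then
$$
\mu_N(\beta)=k\chi_N(k\beta),\qquad
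\chi_N(s)=N^{-2}\sum_{i,j}x_{ij}\pi(x_{ij}s).
$$
These Riemann sums converge, together with their derivatives, to a
smooth function $\chi$ with $|\chi|\le1$ and $\chi'(0)>0$. Such a
function is not affine, so $\chi''(s_0)\ne0$ for some $s_0$. Let
$\beta_N=s_0/k$. Since $|\chi_N'''|\le M$,
$$
\sqrt N(\tilde\mu_N-\mu_N)(\beta_N)
=\sqrt N\,k\,\E_Z\{\chi_N(s_0+kZ/\sqrt N)-\chi_N(s_0)\}
=\{\tfrac12\chi''(s_0)+o(1)\}N^{1/10}.
$$
By (\ref{key}) with $u=0$, applied for $\Gamma=1$ and $\Gamma=0$, this
differs from $\sqrt N(\tilde S-S)(\beta_N)$ by
$O_p(K^2/\sqrt N)=o_p(1)$.

\medskip\noindent
{\it Example 4.} Form $S$ with the limit $\rho$, and split it as
$\sum_\nu S^\nu$ according to the unordered pair of cluster sizes
$\nu=\{n_i,n_j\}$. There are finitely many pieces. Each has symmetric
weights and $m_2=O(1)$, and so has a bounded slope matrix $D_N^\nu$.
Using $\hat\rho$ multiplies each piece by a factor that is free of
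$\beta$ and tends to one. Theorem 1 applies to each piece.

With $\delta=N^{-1/4}$, the estimates in Appendices B and C give, for
each fixed $t$,
\begin{align*}
\tilde S^\nu(\delta t)/\delta&=D_N^\nu t+o(1)=O(1)\quad\mbox{almost surely},\\
\sqrt N\tilde S^\nu(t/\sqrt N)&=\sqrt NW^\nu(0)+D_N^\nu t+o_p(1)=O_p(1).
\end{align*}
The factors therefore preserve (\ref{test}) for large $N$, and
(\ref{lin}) for each fixed $t$. Once they are positive, the reweighted
smoothed function is again the gradient of a convex function, and both
proofs finish as before.

\section*{References}
{\small
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 1pt \parsep 0pt}
\item Bose A (1998) Bahadur representation of $M_m$ estimates. Ann Statist 26:771--777.
\item Brown BM, Wang Y-G (2005) Standard errors and covariance matrices for smoothed rank estimators. Biometrika 92:149--158.
\item Brown BM, Wang Y-G (2007) Induced smoothing for rank regression with censored survival times. Stat Med 26:828--836.
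\item Brunel V-E (2025) Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.
\item Burkholder DL (1973) Distribution function inequalities for martingales. Ann Probab 1:19--42.
\item Fu L, Yang Z, Zhou Y, Wang Y-G (2020) An efficient Gehan-type estimation for the accelerated failure time model with clustered and censored data. arXiv:2003.03948.
\item Fygenson M, Ritov Y (1994) Monotone estimating equations for censored data. Ann Statist 22:732--746.
\item Glaeser G (1963) Racine carr\'ee d'une fonction diff\'erentiable. Ann Inst Fourier 13:203--210.
\item Heller G (2007) Smoothed rank regression with censored data. J Amer Statist Assoc 102:552--559.
\item Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. Research report, University of Oslo.
\item Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Statist 19:293--325.
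\item Jin Z, Lin DY, Ying Z (2006) Rank regression analysis of multivariate failure time data based on marginal linear models. Scand J Statist 33:1--23.
\item Johnson LM, Strawderman RL (2009) Induced smoothing for the semiparametric accelerated failure time model: asymptotics and extensions to clustered data. Biometrika 96:577--590.
\item Lee EW, Wei LJ, Ying Z (1993) Linear regression analysis for highly stratified failure time data. J Amer Statist Assoc 88:557--565.
\item Niemiro W (1992) Asymptotics for $M$-estimators defined by convex minimization. Ann Statist 20:1514--1533.
\item Okuno T, Zheng S, Chau B, Li G, Zhou JJ, Zhou H (2026) Debiased machine learning for partially linear accelerated failure time models. arXiv:2608.07841.
\item Ritov Y (1987) Tightness of monotone random fields. J Roy Statist Soc B 49:331--333.
\item Seon S, Bandyopadhyay D, Park S, Kim D, Choi T (2026) Censored broken adaptive ridge rank regression via induced smoothing. arXiv:2606.31094.
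\item Ying Z (1993) A large sample study of rank estimation for censored regression data. Ann Statist 21:76--99.
\end{list}}

\end{document}
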